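# THE $L_1$ ERROR OF THE UNIMODAL DENSITY ESTIMATE FOR AN ARBITRARY DISTRIBUTION AND AN ARBITRARY MODE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Wegman [17] estimates a unimodal density $f$ by choosing a mode $M_n$ and maximizing the likelihood among densities unimodal at $M_n$. His consistency theorem allows the choice to be wrong. If $M_n$ tends to any point $m$ of the support, the estimate approaches $f_m=E(f\mid\mathfrak L(m))$, Brunk's conditional expectation [6] given the σ-lattice of intervals containing $m$. This leaves open how large the error is, and how much of it is caused by fitting a false model or by choosing the mode from the same sample. We answer these questions for the $L_1$ norm $\|\cdot\|$ and independent observations from an arbitrary distribution $P$.

Throughout, $\lambda$ is Lebesgue measure. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. No effort is made to keep the constants small.

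DEFINITION 1.1. Let $g\ge0$ with $\int g\le1$, and let $\mu(B)=\int_{[\log g\in B]}g\,d\lambda$. Put

$$\eta_n(z)=\max\{\eta\in(0,1]:\ n\eta^2\mu(z-\eta,z+\eta)\le1\},\qquad \rho_n(g)=\int\eta_n\,d\mu .$$

One may think of $\eta_n(z)$ as the relative change of height, near the level $e^z$, that $n$ observations can just detect.

REMARK. Directly from the definition, $\eta_n$ is 1-Lipschitz and $n^{-1/2}\le\eta_n(z)\le(n\mu\{z\})^{-1/2}$. Also, if $J$ is an open or half-open interval of length $\epsilon$, then

$$\mu(J\cap[\eta_n>\epsilon])\le 1/(n\epsilon^2). \tag{1.1}$$

Let $\hat f_m$ be the estimate with mode $m$. Our main result, Theorem 4.3, says that the three numbers

$$\|\hat f_m-f_m\|,\qquad \rho_n(f_m),\qquad \rho_n(\hat f_m)$$

agree up to an absolute factor and an additive term of order $n^{-1/2}$. This holds with high probability, for every $P$ and $n$, and for all $m$ at once. The third number is a statistic, so the order of the error can be read from the estimate. We also prove the following.

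- If $P\{m\}=0$, the risk about $f_m$ is at most a constant times what it would be if $f_m$ were the true density. The converse holds up to a term $n^{-1/2}$ (Corollary 4.1). The comparison fails for general σ-lattices.
- Uniformly in $m$, the error differs from its expectation by a term of order $n^{-1/2}$ (Theorem 4.2).
- If the true density is unimodal, there is an $L_1$ confidence ball for it that needs no knowledge of the mode and has radius of order $\rho_n(f)$ (Corollary 4.2).
- At every unimodal density and every sample size, $\rho_n$ is the order of the local minimax risk with known mode (Theorem 5.1).

The closest earlier work is Birgé's. For a decreasing density he bounded the risk of Grenander's estimate by a functional resembling the risk of the best histogram [3], and he extended this to unimodal densities with a particular choice of mode [4]. Section 3 shows that $\rho_n$ is equivalent to a functional of that kind, so the upper risk bound in a correct model is essentially his. Groeneboom [10] found the limiting risk for smooth decreasing densities. For a false model, Patilea [14] obtained a cube root upper bound in a distance of Hellinger type, and Jankowski [11] found root-$n$ limit laws on flat pieces and for linear functionals.

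In isotonic regression with squared error, there are upper bounds under misspecification [7], low noise limits of the misspecified risk [9], sharp rates for individual signals [15], and confidence balls based on the number of steps [2]. We know of no earlier two-sided bound for the density estimate that is valid at every distribution, or even at every decreasing density.

**2. The estimate and its limit.** Let $P$ be a finite measure with right continuous distribution function $F$. Let $\bar F$ be the least concave majorant of $F$ on $[m,\infty)$ and its greatest convex minorant on $(-\infty,m)$. Define $\Pi_mP$ to be the derivative of $\bar F$. This function is unimodal at $m$. Its integral on either side of $m$ is the mass of that side, and an atom at $m$ is left out.

Now let $P$ be a probability, and let $P_n$ and $F_n$ be the empirical measure and distribution function of an independent sample $X_1,\dots,X_n$ from $P$. Put

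$$f_m=\Pi_mP,\qquad \hat f_m=\Pi_mP_n,\qquad \ell_m=\|\hat f_m-f_m\|,\qquad r_n(P,m)=E\ell_m .$$

If $P$ has a density $f\in L_2$, then $f_m=E(f\mid\mathfrak L(m))$; see [1]. The estimate of [17] is $\hat f_{M_n}$ unless $M_n$ is an observation. In that case, in the absence of ties, the two differ by $1/n$ in norm.

We argue to the right of $m$, since the left side follows by reflection. For $t>0$ let $b_t$ be the smallest maximizer of $F(x)-tx$ on $[m,\infty)$, and define $\hat b_t$ from $F_n$ in the same way. Then $F(b_t)=\bar F(b_t)$, and the part of $[f_m>t]$ to the right of $m$ is the interval from $m$ to $b_t$. As in [10], it follows that

$$\int_m^\infty|\hat f_m-f_m|\,d\lambda=\int_0^\infty|\hat b_t-b_t|\,dt. \tag{2.1}$$

Increasing a measure cannot decrease $b_t$, so $\Pi_m$ preserves order. Comparing two measures with their minimum, and integrating, gives

$$\|\Pi_mP-\Pi_mP'\|\le|P-P'|(\mathbb R). \tag{2.2}$$

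We take $X_i=Q(U_i)$, where $Q(v)=\inf\{x:F(x)\ge v\}$ and the $U_i$ are uniform on $[0,1)$ with empirical distribution function $G_n$. Then $F_n=G_n\circ F$. All suprema below are suprema of jointly Borel functions, and so are measurable on the completed probability space.

**3. Conditional expectations of nearby distributions.** This section is deterministic. We first relate $\rho_n$ to partitions.

LEMMA 3.1. *For $g$ as in Definition 1.1, there is a finite partition of the line into left-open intervals $J$ such that*

$$\sum_J\Big\{\mu(J)\min(\lambda(J),1)+(\mu(J)/n)^{1/2}+1/n\Big\}\lesssim\rho_n(g)+1/n. \tag{3.1}$$

PROOF. Call a dyadic interval $J=(s,s+2^{-k}]$, $k\ge0$, *heavy* if $\mu(J)>2\cdot4^k/n$. Let $N_k$ be the number of heavy intervals of length $2^{-k}$. The sum $S=\sum_k2^kN_k$ is finite. We distinguish two kinds of heavy $J$.

Suppose first that $\eta_n(z)<2^{-k-3}$ for some $z\in J$. The open interval of length $2^{-k-2}$ centered at $z$ then has mass greater than $4^{k+3}/n$. It therefore meets a heavy interval of length $2^{-k-2}$, which lies in $J$ or in a neighbor of $J$. There are at most $3N_{k+2}$ intervals $J$ of this kind.

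Suppose next that $\eta_n\ge2^{-k-3}$ on $J$. The points $z\in J$ with $\mu(s,z]>4^k/n$ have total mass greater than $4^k/n$, and each satisfies $\eta_n(z)\le2^{-k}$. Hence

$$N_k\le n4^{-k}\mu[2^{-k-3}\le\eta_n\le2^{-k}]+3N_{k+2}.$$

Multiplying by $2^k$ and summing gives $S\le16n\rho_n(g)+\frac34S$, so $S\le64n\rho_n(g)$.

Divide each heavy unit interval into its maximal dyadic subintervals that are not heavy. At most $2N_{k-1}$ of these have length $2^{-k}$, and each contributes at most $5\cdot2^k/n$ to (3.1). Their total is at most $20S/n$.

Among the other unit intervals, those with a heavy neighbor have total mass at most $4N_0/n$. On the rest $\eta_n\ge1/3$, so their mass is at most $3\rho_n(g)$. Merge the unit intervals that are not heavy into at most $N_0+1$ runs. A run of mass $p$ contributes at most $2p+2/n$, and (3.1) follows. ∎

LEMMA 3.2. *If $h\ge0$ is constant on each set $A_j$ of a finite measurable partition of the line, then*

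$$\rho_n(g)\le3\|g-h\|+2\sum_j\Big(n^{-1}\int_{A_j}g\Big)^{1/2}. \tag{3.2}$$

*Consequently, for any $g$ and $g^*$ as in Definition 1.1,*

$$\rho_n(g)\lesssim\rho_n(g^*)+\|g-g^*\|+1/n. \tag{3.3}$$

PROOF. Let $h=t$ on $A_j$, and put $p=\int_{A_j}g$. If $t=0$, the contribution of $A_j$ to $\rho_n(g)$ is at most $p=\int_{A_j}|g-h|$. If $t>0$, apply (1.1) to the interval of length $\epsilon$ centered at $\log t$, and integrate over $0<\epsilon<1$. This gives

$$\int_{A_j}g\,\eta_n(\log g)\le\int_{A_j}g\min\{1,2|\log(g/t)|\}+\int_0^\infty\min\{p,1/(n\epsilon^2)\}\,d\epsilon .$$

The first integrand on the right is at most $3|g-t|$, and the last integral equals $2(p/n)^{1/2}$. This proves (3.2).

For (3.3), apply Lemma 3.1 to $g^*$. Let $h=e^{\inf J}$ on $[\log g^*\in J]$ and $h=0$ on $[g^*=0]$. The first terms in (3.1) bound $\|g^*-h\|$. With $e_j=\int_{A_j}|g-g^*|$ we have

$$2\Big(n^{-1}\int_{A_j}g\Big)^{1/2}\le2\Big(n^{-1}\int_{A_j}g^*\Big)^{1/2}+e_j+1/n .$$

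Now use (3.2) and (3.1). ∎

For probabilities $P,P'$ and an interval $I$, let $d(I)$ be the supremum of $|P(A)-P'(A)|$ over intervals $A\subset I$. The next proof uses Birgé's device [3] of taking majorants piece by piece. Neither measure need be unimodal, so we shall be able to exchange the roles of $P$ and $P_n$.

THEOREM 3.1. *For every probability $P$ and every $m$ and $n$, there is a finite partition $\mathcal I$ of the line into intervals such that*

$$\sum_{I\in\mathcal I}\{(P(I)/n)^{1/2}+1/n\}\lesssim\rho_n(\Pi_mP)+n^{-1/2}$$

*and, for every probability $P'$,*

$$\|\Pi_mP'-\Pi_mP\|\lesssim\sum_{I\in\mathcal I}d(I)+\rho_n(\Pi_mP)+1/n .$$

PROOF. Apply Lemma 3.1 to $g=\Pi_mP$. To an interval $J$ with endpoints $\log t<\log\tau$ attach $I=(b_\tau,b_t]$, where $b_\infty=m$ and $b_0=\infty$. These intervals, their counterparts on the left, and $\{m\}$ form $\mathcal I$. Since $F=\bar F$ at the endpoints, $P(I)=\int_Ig\le\mu(J)$. The first assertion follows from (3.1).

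On each $I$ to the right of $m$, let $h$ be the slope of the least concave majorant, over the closure of $I$, of the distribution function of $P'$. Define $h$ symmetrically on the left. The piecewise majorant lies between that distribution function and its global majorant. Thus $\Pi_m(h\,d\lambda)=\Pi_mP'$. Also $\Pi_m(g\,d\lambda)=g$, so (2.2) gives $\|\Pi_mP'-g\|\le\|h-g\|$.

Suppose that $\lambda(J)\le1$, and write $I=(a,b]$. Since $a=b_\tau$, we have $P(a,x]\le\tau(x-a)$ for $x\ge a$. Therefore

$$\int_I(h-\tau)_+=\sup_{a\le x\le b}\{P'(a,x]-\tau(x-a)\}\le d(I).$$

Moreover $0\le\tau-g\le2\lambda(J)g$ almost everywhere on $I$. Hence

$$\int_I(h-g)_+\le d(I)+2\min(\lambda(J),1)P(I).$$

This also holds when $\lambda(J)>1$, because $\int_Ih=P'(I)\le P(I)+d(I)$. Finally $|\int_I(h-g)|\le d(I)$, so

$$\int_I|h-g|\le3d(I)+4\min(\lambda(J),1)P(I).$$

Sum over $I$ and use (3.1). ∎

**4. The order of the error.** From now on $d(I)$ refers to the pair $P,P_n$. For an interval $D\subset[0,1)$, let $\omega(D)$ be the same quantity for the uniform sample, and put $\sigma_D=(\lambda(D)/n)^{1/2}$. The interval $D=Q^{-1}(I)$ has length $P(I)$, and $d(I)\le\omega(D)$.

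The Dvoretzky–Kiefer–Wolfowitz inequality [13] states that $\Pr[\sup|F_n-F|>x]\le2e^{-2nx^2}$. Applying it conditionally on the number of points in $D$ gives

$$E\omega(D)\le(1+\sqrt{2\pi})\sigma_D\le4\sigma_D. \tag{4.1}$$

THEOREM 4.1. *For every $P$, $m$ and $n$,*

$$r_n(P,m)+n^{-1/2}\asymp\rho_n(f_m)+n^{-1/2}.$$

*If $P$ has a density $f$ unimodal at $m$, then $r_n(P,m)\asymp\rho_n(f)$.*

PROOF. The upper bound follows from Theorem 3.1 and (4.1).

For the lower bound, we first show that there is an absolute $c>0$ such that

$$\Pr[G_n(w)<e^{-\epsilon}w\ \text{ for all }p/2\le w\le3p/2]\ge c \tag{4.2}$$

whenever $0<p\le1/2$, $0<\epsilon\le1$ and $np\epsilon^2\le1$. Suppose the probability tends to zero along some sequence of such triples. It is at least $(1-3p/2)^n\ge e^{-3np}$, so $np\to\infty$. We may assume $p\to p_0\le1/2$. The processes $(n/p)^{1/2}\{G_n(py)-py\}$, $0\le y\le3/2$, then converge weakly to Brownian motion if $p_0=0$, and to a Brownian bridge of length $1/p_0\ge2$ otherwise. The limit stays below $-2$ on $[1/2,3/2]$ with positive probability. But $(p/n)^{1/2}\ge\epsilon p$, so for $w\le3p/2$ the inequality $G_n(w)<w-2(p/n)^{1/2}$ implies $G_n(w)<(1-\epsilon)w\le e^{-\epsilon}w$. This contradiction proves (4.2).

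Let $\mu$ correspond to $f_m$, and set

$$\Gamma=\{(s,z):\ 0<z-s\le1,\ \ n(z-s)^2\mu(s,z]\le1,\ \ \mu(s,z]\le1/2\}.$$

Fix $(s,z)\in\Gamma$. Put $t=e^s$, $a=b_{e^z}$ and $v=F(a)=\bar F(a)$. Let $p=\bar F(b_t)-v$ be the part of $\mu(s,z]$ that comes from the right of $m$, and suppose $p>0$. By (4.2), with probability at least $c$,

$$G_n(v+w)-G_n(v)<e^{s-z}w\qquad\text{for }p/2\le w\le3p/2.$$

Here an interval that runs past 1 only receives fewer points.

Consider any $x$ with $|x-b_t|\le pe^{-z}/2$. The slope of $\bar F$ beyond $a$ is at most $e^z$. It follows that $x>a$, that $w=\bar F(x)-v$ lies in $[p/2,3p/2]$, and that $w\le e^z(x-a)$. Since $F\le\bar F$, on the event above we have

$$F_n(x)-F_n(a)\le G_n(v+w)-G_n(v)<t(x-a).$$

So $x$ does not maximize $F_n(x)-tx$. Consequently $t\,E|\hat b_t-b_t|\ge cp/(2e)$.

Add the corresponding bound on the left, take the supremum over $z$, and integrate with respect to $ds=dt/t$. Each section of $\Gamma$ at fixed $s$ is an interval starting at $s$, so (2.1) yields

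$$r_n(P,m)\ge\frac c{2e}(\lambda\times\mu)(\Gamma).$$

The set $\{(s,z):0<z-s<\eta_n(z)\}$ has $\lambda\times\mu$ measure $\rho_n(f_m)$, and its points satisfy the first two conditions defining $\Gamma$. Those violating the third have $z-s\le(2/n)^{1/2}$. Thus $(\lambda\times\mu)(\Gamma)\ge\rho_n(f_m)-(2/n)^{1/2}$, which proves the first assertion.

Suppose $f$ is unimodal at $m$. Then $\rho_n(f)\ge n^{-1/2}$. By symmetry we may assume that $P(m,x]=1/4$ for some $x$. Since $\int_m^x\hat f_m\ge P_n(m,x]$, we have $r_n(P,m)\ge E(P_n(m,x]-1/4)_+\gtrsim n^{-1/2}$. Both additive terms may therefore be dropped. ∎

Applying the theorem twice gives the comparison between a false model and a true one.

COROLLARY 4.1. *Let $P\{m\}=0$, and let $\bar P$ have density $f_m$. Then*

$$r_n(P,m)\lesssim r_n(\bar P,m)\lesssim r_n(P,m)+n^{-1/2}.$$

The last term is needed, since $r_n(P,m)=0$ when $P$ is a point mass.

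We now let the mode depend on the sample. Call a statistic *$D$-local* if it depends only on the $U_i$ lying in $D$, and changes by at most $1/n$ when one of them is deleted while the others keep weight $1/n$.

We use two standard inequalities [5]. The Efron–Stein inequality bounds the variance by the sum of the expected squared effects of the $n$ deletions. A $D$-local statistic thus has variance at most $\sigma_D^2$, and for two such statistics

$$E\max(Y,Y')\le\max(EY,EY')+2\sigma_D. \tag{4.3}$$

McDiarmid's inequality, with differences bounded by $2/n$, gives

$$\Pr[Y>EY+(2u/n)^{1/2}]\le e^{-u}. \tag{4.4}$$

For the rest of this section, $u\ge1$ and $\delta=(u/n)^{1/2}$. By replacing $u$ with a multiple, we may intersect a bounded number of events of probability $1-e^{-u}$. Dyadic subintervals $D$ of $[0,1)$ are closed on the left, and $D_1,D_2$ denote the left and right halves of $D$.

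THEOREM 4.2. *For every $P$ and $n$, with probability at least $1-e^{-u}$,*

$$\sup_m|\ell_m-r_n(P,m)|\lesssim\delta .$$

PROOF. Put $x_m(v)=\max(m,Q(v))$, where $Q(0)=-\infty$. For dyadic $D$ and $t>0$ define the convex functions

$$H_{D,m}(t)=\sup_{v\in D}\{v-tx_m(v)\},\qquad \hat H_{D,m}(t)=\sup_{v\in D}\{G_n(v)-tx_m(v)\}.$$

We allow $m=-\infty$ when $0\notin D$. For an interval $T\subset(0,\infty)$, let $L_{D,m}(T)$ be the total variation of $\hat H_{D,m}-H_{D,m}$ on $T$.

When $D=[0,1)$, the two functions are the maxima of $F(x)-tx$ and $F_n(x)-tx$ over $x\ge m$. Their derivatives are $-b_t$ and $-\hat b_t$ almost everywhere. So $L_{[0,1),m}(0,\infty)$ is the error (2.1). We need three properties of $L$.

(i) *$L_{D,m}(T)$ is at most $\lambda(D)$ plus the empirical mass of $D$.* After $t\,x_m(\min D)$ is added to each, $H_{D,m}$ and $\hat H_{D,m}$ are nonincreasing, and they vary by at most these two amounts.

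(ii) *$L_{D,m}(T)$ is $D$-local.* Points outside $D$ change $\hat H_{D,m}$ only by a constant. To insert a point in $D$, cut $D$ there, and let $A(t)$ and $B(t)$ be the suprema over the left and right parts. Since $x_m$ is nondecreasing, so is $A-B$. The change $\max(A,B+1/n)-\max(A,B)$ is therefore monotone in $t$, with values in $[0,1/n]$.

(iii) *There is a nonrandom $t_0\in[0,\infty]$, depending on $D$ and $m$, such that for all $T$*

$$\big|L_{D,m}(T)-L_{D_2,m}(T\cap(0,t_0))-L_{D_1,m}(T\cap(t_0,\infty))\big|\le2\omega(D).$$

To see this, omit $m$ and put $R=H_{D_1}-H_{D_2}$ and $\hat R=\hat H_{D_1}-\hat H_{D_2}$. Both are nondecreasing, and $|\hat R-R|\le\omega(D)$. Choose $t_0$ so that $R\le0$ below it and $R\ge0$ above it. Below $t_0$ we have $H_D=H_{D_2}$, while $\hat H_D-\hat H_{D_2}=\hat R_+$ is monotone with values in $[0,\omega(D)]$. Above $t_0$ we have $H_D=H_{D_1}$, and the same holds for $\hat H_D-\hat H_{D_1}=\hat R_-$. This proves (iii).

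Let $Z_{D,m}(T)=L_{D,m}(T)-EL_{D,m}(T)$, and put

$$V(D)=\sup_{0\le\tau\le\infty}|Z_{D,-\infty}(0,\tau)|\quad(0\notin D),\qquad W(D)=\sup_{m\in\mathbb R,\,T}|Z_{D,m}(T)|.$$

By (i) and (ii), these are $D$-local and have means at most $4\lambda(D)$. Write $\xi=2\omega(D)+2E\omega(D)$. Considering $\tau\le t_0$ and $\tau>t_0$ in (iii), we obtain

$$V(D)\le\max\{V(D_1),V(D_2)\}+|Z_{D_1,-\infty}(0,t_0)|+|Z_{D_2,-\infty}(0,t_0)|+\xi .$$

By (4.1), (4.3) and the variance bound, $EV(D)\le\max_iEV(D_i)+C\sigma_D$. Iterate this inequality. The terms $\sigma_D$ form a geometric series and the remainder tends to zero, so $EV(D)\lesssim\sigma_D$.

Now let $m$ be real. If $Q(\min D_2)\le m$, then $x_m$ is constant on $D_1$, and $L_{D_1,m}=0$. Otherwise $x_m=Q$ on $D_2$, and $L_{D_2,m}=L_{D_2,-\infty}$. Hence (iii) gives

$$W(D)\le\max\{W(D_1),W(D_2)\}+2V(D_2)+\xi .$$

The same iteration yields $EW([0,1))\lesssim n^{-1/2}$. Apply (4.4) and add the left side. ∎

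To replace $f_m$ by $\hat f_m$ we must handle partitions that depend on the sample. The next lemma shows that this costs no logarithmic factor. Its proof takes expectations in the familiar recursion for pruning a dyadic tree; compare [8].

LEMMA 4.1. *With probability at least $1-e^{-u}$, every finite partition $\mathcal I$ of the line into intervals satisfies*

$$\sum_{I\in\mathcal I}d(I)\lesssim\sum_{I\in\mathcal I}\{(P_n(I)/n)^{1/2}+1/n\}+\delta .$$

PROOF. Let $2^K\le n<2^{K+1}$, and use only dyadic intervals of length at least $2^{-K}$. For the shortest of these, let $\omega^*(D)$ be $\lambda(D)$ plus the empirical mass of $D$. For the others let $\omega^*(D)=\omega(D)$. In both cases $E\omega^*(D)\le4\sigma_D$.

Let $Y(D)$ be the maximum of $\sum\{\omega^*(D')-11\sigma_{D'}\}$ over partitions of $D$ into such intervals $D'$. We claim that $EY(D)\le-5\sigma_D$. This is clear for the shortest intervals. For the others,

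$$Y(D)=\max\{\omega^*(D)-11\sigma_D,\ Y(D_1)+Y(D_2)\},$$

and both entries are $D$-local. By induction and (4.3),

$$EY(D)\le\max(-7,-5\sqrt2)\,\sigma_D+2\sigma_D=-5\sigma_D.$$

By (4.4), $Y([0,1))\le\sqrt2\,\delta$ with probability at least $1-e^{-u}$.

Given $\mathcal I$, pull it back by $Q$ to a partition of $[0,1)$. Take the maximal dyadic intervals contained in single members of that partition, together with the remaining intervals of length $2^{-K}$. There are at most $\#\mathcal I$ of the latter. Each member contains at most two maximal intervals of each length. For this dyadic partition we therefore have

$$\sum_Id(I)\le\sum_D\omega^*(D),\qquad \sum_D\sigma_D\le7\sum_I\{(P(I)/n)^{1/2}+1/n\}.$$

On the event above it follows that

$$\sum_Id(I)\le77\sum_I\{(P(I)/n)^{1/2}+1/n\}+\sqrt2\,\delta .$$

Finally $P(I)\le P_n(I)+d(I)$, so

$$77(P(I)/n)^{1/2}\le77(P_n(I)/n)^{1/2}+d(I)/2+77^2/(2n).$$

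Move the terms $d(I)/2$ to the left. ∎

THEOREM 4.3. *For every $P$ and $n$, with probability at least $1-e^{-u}$, simultaneously for all real $m$,*

$$\|\hat f_m-f_m\|+\delta\ \asymp\ \rho_n(f_m)+\delta\ \asymp\ \rho_n(\hat f_m)+\delta .$$

*In particular, if the steps of $\hat f_m$ carry $n_1,\dots,n_k$ observations, then*

$$\|\hat f_m-f_m\|\lesssim\frac{\sqrt{n_1}+\dots+\sqrt{n_k}}{n}+\delta .$$

PROOF. The first equivalence follows from Theorems 4.1 and 4.2. By (3.3), $\rho_n(\hat f_m)\lesssim\rho_n(f_m)+\ell_m+1/n$. For the remaining inequality, apply Theorem 3.1 with $P_n$ as the first measure and $P$ as the second. Lemma 4.1 applies to the resulting partition whatever $m$ is, and gives $\ell_m\lesssim\rho_n(\hat f_m)+\delta$. The last assertion holds because $\eta_n\le n_j^{-1/2}$ at the level of a step of mass $n_j/n$. ∎

We return to the setting of [17], where the truth is unimodal and is itself the target. Let $\bar F_n$ be formed from $F_n$ with mode $m$, and put $\Delta_m=\sup|\bar F_n-F_n|$. Choosing the mode to make $\Delta_m$ small is Birgé's proposal [4].

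COROLLARY 4.2. *Let $P$ have a unimodal density $f$. With probability at least $1-e^{-u}$, for all $m$,*

$$\|\hat f_m-f\|+\delta\ \asymp\ \Delta_m+\rho_n(\hat f_m)+\delta . \tag{4.5}$$

*On the same event, if $\Delta_m\le\inf_{m'}\Delta_{m'}+n^{-1/2}$, both sides are $\asymp\rho_n(f)+\delta$.*

PROOF. Let $M$ be a mode of $f$, and suppose $m<M$. On $[m,\infty)$ the function $F$ is first convex and then concave. Its majorant follows the steepest chord from $m$ to some $b\ge M$, and then follows $F$. Thus $f_m-f$ is first nonnegative and then nonpositive, as in Theorem 3.1 of [17]. Hence $\|f_m-f\|=2\sup|\bar F-F|$, and by symmetry this holds for every $m$.

We may assume $\sup|F_n-F|\lesssim\delta$. Taking majorants or minorants does not increase uniform distance (Marshall [12]), so also $\sup|\bar F_n-\bar F|\lesssim\delta$. It follows that

$$\big|\,\|f_m-f\|-2\Delta_m\big|\lesssim\delta .$$

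Since $\sup|\bar F_n-F|\le\|\hat f_m-f\|$, it follows too that $\|f_m-f\|\lesssim\|\hat f_m-f\|+\delta$. The triangle inequality now gives $\|\hat f_m-f\|+\delta\asymp\ell_m+\Delta_m+\delta$, and Theorem 4.3 gives (4.5).

For the last assertion, note that $\Delta_M\lesssim\delta$. So $\Delta_m\lesssim\delta$ and $\|f_m-f\|\lesssim\delta$. Apply (3.3) in both directions, and then Theorem 4.3. ∎

A fixed multiple of the right side of (4.5) is thus the radius of a confidence ball valid for all unimodal densities and every rule for choosing the mode.

**5. Optimality and rates.** No estimate improves on the order $\rho_n$ throughout a neighborhood of that size, even if it is given the mode and the center of the neighborhood.

THEOREM 5.1. *Let $g$ be a density unimodal at $m$. Let $\mathcal N$ consist of the densities $h$ unimodal at $m$ with $\|h-g\|\le\rho_n(g)$. Then, the infimum being over all estimates based on $n$ independent observations,*

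$$\inf_{\tilde f}\sup_{h\in\mathcal N}E_h\|\tilde f-h\|\ \asymp\ \sup_{h\in\mathcal N}E_h\|\hat f_m-h\|\ \asymp\ \rho_n(g).$$

PROOF. Write $\rho=\rho_n(g)$, and recall that $\rho\ge n^{-1/2}$. The upper bound follows from Theorem 4.1 and (3.3).

Suppose first that $\rho\le4n^{-1/2}$. Choose an interval $A\ni m$ with $\int_Ag=1/2$, and let $h=(1-\epsilon)g+2\epsilon g1_A$ with $\epsilon=n^{-1/2}/2$. Then $h\in\mathcal N$ and $\|h-g\|=\epsilon$. The chi-square divergence of $h$ from $g$ is $1/(4n)$, so the two sample laws are within $1/2$ in total variation. Every estimate therefore has risk at least $\epsilon/4$ at one of them.

Suppose now that $\rho>4n^{-1/2}$. Let $\kappa$ be an antiderivative of $1/\eta_n$, and put $\psi=\frac14\eta_n\operatorname{dist}(\kappa,\mathbb Z)$. Then $0\le\psi\le\eta_n/8$, and $\psi$ is $\frac38$-Lipschitz. Replacing $\kappa$ by $\kappa+\frac12$ if necessary, we have $\int\psi\,d\mu\ge\rho/16$.

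Cut $\psi$ at its zeros into pieces $\psi_j$. The length of a piece is at most the maximum of $\eta_n$ on it. Applying the definition of $\eta_n$ at the maximizing point gives $\int\psi_j^2\,d\mu\le1/(64n)$. In particular $w_j=\int\psi_j\,d\mu\le n^{-1/2}/8$. Arrange the positive $w_j$ in decreasing order, and put

$$\chi_i=\psi_{2i}-(w_{2i}/w_{2i-1})\psi_{2i-1}.$$

Then $\int\chi_i\,d\mu=0$ and $\int\chi_i^2\,d\mu\le1/(32n)$. Moreover

$$\sum_i\int|\chi_i|\,d\mu=2\sum_iw_{2i}\ge\sum_jw_j-w_1\ge\rho/32 .$$

For finitely many signs $\theta_i$, let $h_\theta=g\{1+\sum_i\theta_i\chi_i(\log g)\}$. The bounds on $\psi$ and on its slope make $h_\theta$ a nondecreasing function of $g$. So $h_\theta$ is a density unimodal at $m$, and $\|h_\theta-g\|\le\rho/8$. When one sign is changed, $\int(\sqrt{h_\theta}-\sqrt{h_{\theta'}})^2\le1/(16n)$, and the sample laws are within $1/4$ in total variation.

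We finish with Assouad's argument [16]. Averaged over $\theta$, the risk of any estimate on the set $[\chi_i(\log g)\ne0]$ is at least $\frac34\int|\chi_i|\,d\mu$. These sets are disjoint. Sum over $i$ and let the number of signs increase. ∎

The rate of convergence is governed by the distribution of the values of $f_m$.

COROLLARY 5.1. *Fix $P$ and $m$ with $P\{m\}=0$, and let $\mu$ correspond to $f_m$.*

(i) *$r_n(P,m)=O(n^{-1/2})$ if and only if $\mu$ is purely atomic with masses $p_j$ satisfying $\sum\sqrt{p_j}<\infty$.*

(ii) *Let $0<\alpha\le1$. If $\epsilon^{-\alpha}\mu(z-\epsilon,z+\epsilon)$ is bounded away from $0$ and $\infty$ for $z$ in the support of $\mu$ and $0<\epsilon\le1$, then $r_n(P,m)$ has exact order $n^{-1/(2+\alpha)}$.*

(iii) *If $f_m$ is bounded and has bounded support, then $r_n(P,m)=o(n^{-1/3})$ when $\mu$ is singular. Otherwise its exact order is $n^{-1/3}$.*

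PROOF. We use Theorem 4.1. Since $n^{1/2}\eta_n(z)$ increases to $\mu\{z\}^{-1/2}$, monotone convergence gives (i). In (ii), $\eta_n$ has order $n^{-1/(2+\alpha)}$ uniformly on the support.

For (iii), let $q$ be the symmetric derivative of $\mu$. It is positive $\mu$-almost everywhere, and infinite almost everywhere for the singular part. Thus $n^{1/3}\eta_n\to(2q)^{-1/3}$ almost everywhere for $\mu$. For $y\ge2$, the mass of $\mu$ below $-3\log y$ is $O(y^{-3})$. The rest of the support lies in an interval of length $O(\log y)$. Covering it and using (1.1) gives $\mu[n^{1/3}\eta_n>y]=O(y^{-3}\log y)$, uniformly in $n$. By uniform integrability, $n^{1/3}\rho_n(f_m)\to2^{-1/3}\int q^{2/3}\,d\lambda$. ∎

Every compactly supported probability $\mu$ arises from a decreasing density $g$, namely the one with $\lambda[g>t]=\int_{(\log t,\infty)}e^{-z}\,d\mu(z)$. Cantor measures therefore produce every exponent between $1/3$ and $1/2$.

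REMARK. Corollary 4.1 does not hold for general σ-lattices with any absolute constant. On a finite measure space, $E(f\mid\mathfrak L)$ is the $\mathfrak L$-measurable function $h$ that has the same integral as $f$ over each set $[h=t]$, and no smaller an integral over each member of $\mathfrak L$ [6]. The estimate is the conditional expectation of the empirical density.

Let $K$ be even. Take points $x_0,\dots,x_K$ and sets $Y_1,\dots,Y_K$ of $N$ points each. Order them by $x_{k-1}<y<x_k$ for $y\in Y_k$, and let $\mathfrak L$ be the lattice of upper sets. Put $B_k=\{x_k\}\cup Y_{k+1}$, with $Y_{K+1}$ empty, and let $g=k+1$ on $B_k$. Choose the reference measure so that, under the density $g$, each $B_k$ has probability $1/(K+1)$ and each point of $Y_k$ has probability $\epsilon/N$. Here $\epsilon$ is small, depending on $K$. Obtain $P$ by moving the mass of $Y_k$ to $x_{k-1}$ for odd $k$. The conditional expectation of its density is $g$.

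Let $N\to\infty$ and then $n\to\infty$. The characterization above shows that, with probability tending to one, the estimate pools the observed points of $Y_k$ with $x_k$ and the unobserved points with $x_{k-1}$. Indeed, the empirical density decreases along the order within each pool, and the pooled averages increase with $k$ when $\epsilon$ is small. The observed points of $Y_k$ have negligible reference measure, so each $Y_k$ that carries mass transfers $\epsilon$ from $B_{k-1}$ to $B_k$.

Under $g$ these transfers cancel except at the two ends, and the risk tends to $2\epsilon$. Under $P$ none of them cancel, and the risk tends to $K\epsilon$. The ratio $K/2$ is unbounded.
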